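\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Fair division for charges in polynomially many steps,\\
with and without the Hahn decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blank and Polyakov obtained an envy-free division for $r$ non-atomic charges
(signed measures) as the limit of an infinite process, run on each of the $2^r$
sets generated by the Hahn decompositions. Using Aziz's algorithms for measures
as subroutines, we show that $O(r^7\log^3r)$ of the same elementary operations
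give an exact solution deterministically. Every point that is good for somebody
still goes to a participant for whom it is good.

For a segment we then dispense with the Hahn decomposition. If each participant
names one interval whose absolute value is within a factor $\kappa$ of the
largest possible, an error-free randomized algorithm needs $O(r^{19}\log(r\kappa))$
evaluation and cut queries on average. This holds for all continuous additive
functions of intervals, including those of unbounded variation. In this second
setting, where a cut may return any admissible point, no bounded deterministic
algorithm exists, even for $r=3$ and $\kappa=1$.
\end{abstract}

\section{Introduction}

A heterogeneous resource has to be shared by $r$ participants so that nobody
prefers another's share to his own. If some parts of the resource are assets and
others are liabilities, and the participants disagree about which are which, their
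criteria are described by charges. We ask how many questions are needed to find
such a division, and how much one has to know about the signs.

For non-atomic measures, existence goes back to Dubins and Spanier \cite{DS}.
In 1995 Brams and Taylor \cite{BT} found a finite algorithm. The first algorithms
whose length is bounded in terms of $r$ are due to Aziz and Mackenzie \cite{AM}
for positive measures and to Dehghani et al.\ \cite{DFHY} for negative ones. In
2026 Ye and Bai \cite{YB} reached a single exponential for positive measures,
and randomized polynomial algorithms were given by Mackenzie and Suzuki \cite{MS}
and by Farhadi and Hajiaghayi \cite{FH}. Aziz \cite{Az} then obtained deterministic
algorithms with $O(r^6\log r)$ queries for positive measures and $O(r^7\log r)$ for
negative ones.\footnote{He also reports a note of Mackenzie and Suzuki with
$\widetilde O(r^5)$ expected queries for positive measures.}

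Much less is known for charges. Segal-Halevi \cite{SH} observed that regions of
constant signs can be divided separately, provided that they can be found; see
also \cite{OM} for three participants. Blank and Polyakov \cite{BP} take the Hahn
decompositions as given and construct a solution for arbitrary non-atomic charges.
They run an infinite, exponentially convergent process on each of the $2^r$
regions. Substituting the algorithms of \cite{Az} makes their scheme finite, but
leaves the factor $2^r$. On the other hand, Farhadi and Hajiaghayi
\cite[Theorem~2.4]{FH} proved that for $r\ge3$ evaluation and cut queries alone
admit no bound depending only on $r$, even on average.

We improve the theorem of \cite{BP} in two ways. First, with the same tools and in
the same generality, we make the number of steps polynomial. The participants are
grouped according to how they value each other's positive sets, and the algorithms
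for measures are called only $O(r)$ times. Second, for a segment, we show that a
single interval per participant can replace the Hahn decomposition. The resulting
randomized bound does not involve the total variation of the criteria, and holds
even when the variation is infinite, so that no Hahn decomposition exists. The
proof of the second result does not rely on any earlier division algorithm. For
ordinary measures we do not improve the bounds quoted above.

Several ideas are borrowed. Advantages that outweigh the undivided remainder come
from \cite{BT,AM}. Mackenzie and Suzuki \cite{MS}, building on the subsidies of
Halpern and Shah \cite{HS}, pay compensations in pieces of the resource and control
their errors by random sampling. Farhadi and Hajiaghayi \cite{FH} control such errors
by pieces of maximal determinant. We use both devices, but have to do without the
monotonicity of measures: a part of a nearly worthless interval may now be very valuable.

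Section~\ref{s:form} contains the statements and Section~\ref{s:tools} the auxiliary
facts. Section~\ref{s:three} shows, for three participants, why the second algorithm
has to be randomized. The two constructions occupy Sections~\ref{s:hahn}
and~\ref{s:nohahn}.

\section{Formulation of the problem. Two kinds of access to the criteria}\label{s:form}

Throughout, $r\ge2$, and $\psi_1,\dots,\psi_r$ are real-valued additive criteria.

\begin{definition}
A partition $\{F_i\}_{i=1}^r$ of a set is a \emph{strong} (envy-free) solution on
this set if $\psi_i(F_i)\ge\psi_i(F_j)$ for all $i,j$.
\end{definition}

As usual, we count only the requests addressed to the participants. Exact
computations with their answers, and unions, intersections and differences of sets
already constructed, are free.

In the first setting, which is that of \cite{BP}, the $\psi_i$ are non-atomic
countably additive charges on a measurable space $(M,\Sigma)$. The \emph{elementary
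operations} are:
\begin{itemize}
\item[(H)] produce a Hahn decomposition of $\psi_i$, that is, a set $A_i$ such that
$\psi_i\ge0$ on the subsets of $A_i$ and $\psi_i\le0$ on the subsets of $M\setminus A_i$;
\item[(E)] evaluate $\psi_i(S)$ for a constructed set $S$;
\item[(C)] given a constructed set $S$ lying in $A_i$ or in $M\setminus A_i$, and
$u\in[0,1]$, produce some measurable $S'\subset S$ with $\psi_i(S')=u\psi_i(S)$.
\end{itemize}

\begin{definition}
A partition of $M$ \emph{respects the signs} if $F_i\cap\bigcup_kA_k\subset A_i$
for all $i$.
\end{definition}

The limit solution of \cite{BP} has this property, and we keep it.

\begin{theorem}\label{t:hahn}
For any non-atomic countably additive charges $\{\psi_i\}_{i=1}^r$, a deterministic
algorithm finds a strong solution on $M$ that respects the signs in $O(r^7\log^3r)$
elementary operations. Operation {\rm(H)} is used once for each participant.
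\end{theorem}

In the second setting $M=[0,1)$, the shares are finite unions of half-open intervals, and
\[
\psi_i([a,b))=f_i(b)-f_i(a),\qquad f_i\in C[0,1],\quad f_i(0)=0 .
\]
We call such $\psi_i$ \emph{continuous criteria}. They are charges only when the $f_i$
have bounded variation. Charges on an abstract space take this form once one is given
an increasing family of sets $M_t$, from $\emptyset$ to $M$, for which the functions
$f_i(t)=\psi_i(M_t)$ are continuous.

The \emph{queries} are the signed Robertson--Webb queries of \cite{FH}. An
\emph{evaluation} returns $f_i(x)$. A \emph{cut of $[a,b)$ by participant $i$ in ratio}
$u\in[0,1]$ returns a point $x\in[a,b]$ with $\psi_i([a,x))=u\psi_i([a,b))$. When
there are several such points, one is selected by an arbitrary fixed Borel rule, for
instance the leftmost one. Put
\[
\omega_i=\max_{a\le b}|f_i(b)-f_i(a)| .
\]

\begin{theorem}\label{t:nohahn}
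Let $\{\psi_i\}_{i=1}^r$ be continuous criteria, and let intervals $J_i$ with
$|\psi_i(J_i)|\ge\omega_i/\kappa$ be given, where $\kappa\ge1$ need not be known.
There is a randomized algorithm that stops with probability one, outputs only strong
solutions on $[0,1)$, and makes $O(r^{19}\log(r\kappa))$ queries in expectation.
\end{theorem}

Thus the bound depends only on $r$ if every participant once points out an interval of
largest absolute value. By the result of \cite{FH} quoted above, the dependence on
$\kappa$ cannot be removed altogether. If only termination is required, no intervals
need to be given.

\begin{corollary}\label{c:finite}
For arbitrary continuous criteria, a randomized algorithm using only evaluations and
cuts finds a strong solution after finitely many queries with probability one.
\end{corollary}

\begin{theorem}\label{t:lower}
Let $r=3$. For every deterministic algorithm and every $q$ there are charges with
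piecewise constant densities and $\psi_i([0,1))=\omega_i=1$, and a rule for answering
cuts, for which the algorithm does not find a strong solution within $q$ queries.
\end{theorem}

\section{Technical means}\label{s:tools}

By additivity, strong solutions on disjoint sets combine into a strong solution on
their union. We use this without further mention.

The following results of Aziz are needed only for Theorem~\ref{t:hahn}. Parts (a) and
(b) are proved in Appendices H and F of \cite{Az}. Part (c) is its Lemma~3, together
with the cost of trimming from its Lemma~7.

\begin{theorem}[Aziz]\label{t:aziz}
Let $\mu_1,\dots,\mu_n$, $n\ge2$, be finite non-atomic measures on a segment. The
following can be done deterministically, for any admissible answers to cuts.
\begin{itemize}
\item[\rm(a)] A strong solution for $\{\mu_i\}$ is found in $O(n^6\log n)$ queries.
\item[\rm(b)] A strong solution for $\{-\mu_i\}$ is found in $O(n^7\log n)$ queries.
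\item[\rm(c)] Let $0<\alpha\le1/(8n^2)$, and let $X_1,\dots,X_n,U$ be disjoint intervals
with $\mu_i(U)>0$ and $\mu_i(X_i)\ge\mu_i(X_j)-\alpha\mu_i(U)$ for all $i,j$. In
$O(n^5\log n+n^4\log(1/\alpha))$ queries one can add disjoint parts of $U$ to the $X_j$
and permute the enlarged sets so that there is no envy. A part of $U$ may remain unused.
\end{itemize}
\end{theorem}

Algorithms for a segment can be run on an abstract space.

\begin{lemma}\label{l:sim}
Consider measures of the form $S\mapsto|\psi_i(S\cap B)|$, where $B$ is a constructed
subset of $A_i$ or of $M\setminus A_i$. An algorithm for measures on $p$ disjoint
intervals that makes at most $q$ queries, whatever the admissible answers, can be run
on $p$ disjoint constructed sets with $O(q\log(p+q))$ elementary operations.
\end{lemma}

\begin{proof}
Keep a list of consecutive intervals, each with an attached set. If the algorithm names
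a new point, split the interval containing it, and attach the old set to one part and
$\emptyset$ to the other. An evaluation is then one operation (E). To answer a cut, find
by binary search the attached set in which the required value is reached, and split this
set by (C). Attach its parts to the halves of its interval and return the midpoint.

At any moment, spreading the measures of each set uniformly over its interval gives
non-atomic measures for which all answers so far are admissible. Hence the algorithm
stops within $q$ queries. We treat the endpoints of its output as named points and
replace the intervals by their sets.
\end{proof}

A \emph{fractional division} of a finite family of disjoint sets, called \emph{atoms},
into $m$ parts is a collection of numbers $x_j(a)\ge0$ with $\sum_{j=1}^mx_j(a)=1$ for
every atom $a$. The value of part $j$ under an additive function $\nu$ is
$\sum_ax_j(a)\nu(a)$. The next lemma is the rounding method of Alon and Graur \cite{AG},
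with the median cuts used in \cite{Az}.

\begin{lemma}\label{l:round}
Let a fractional division of $p$ atoms into $m$ parts and additive functions
$\nu_1,\dots,\nu_s$ be given.
\begin{itemize}
\item[\rm(a)] There is a fractional division with the same values in which all but at
most $ms$ atoms are assigned whole.
\item[\rm(b)] If the atoms are intervals, the $\nu_i$ are non-atomic measures of mass at
most $1$, and $0<\eta\le1/2$, then $O(ps+ms^2\log(s/\eta))$ queries give a true partition
whose values differ from the prescribed ones by at most $\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The divisions with the given values form a polytope defined by non-negativity and
$p+ms$ equations. A vertex has at most $p+ms$ non-zero coordinates.

(b) Put $\sigma=\sum_i\nu_i$. To split an atom $a$, find a halving point for each
$\nu_i$ and cut at the median of these points with weights $\nu_i(a)$. This takes $O(s)$
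queries and leaves at least $\sigma(a)/4$ on each side. Both sides inherit the numbers
$x_j(a)$.

Let $w$ be the $\sigma$-measure of the atoms not yet assigned whole. Split those of
measure above $w/(2ms)$ until there are none. Every new atom has measure above $w/(8ms)$,
so there are at most $8ms$ splits. Applying (a) to the unassigned atoms now reduces $w$
at least by half. After $\lceil\log_2(s/\eta)\rceil$ repetitions $w\le\eta$, and we assign
the remaining atoms arbitrarily.
\end{proof}

Finally, we recall two standard facts. From a finite family of vectors in $\mathbb R^r$
choose a basis of its span that has maximal volume. By Cramer's rule, every vector of the
family is a combination of these at most $r$ vectors with coefficients in $[-1,1]$. We call
such a basis \emph{maximal}.

The second fact is duality for matchings \cite{SS}. For a matching of maximal weight in a
complete bipartite graph with real weights $y_i(a)$, there are numbers $u_i\ge0$ and
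$\pi_a\ge0$ such that
\begin{equation}\label{e:dual}
u_i+\pi_a\ge y_i(a)\quad\text{for all }i,a .
\end{equation}
Equality holds on matched pairs, and $u_i$, $\pi_a$ vanish at unmatched vertices.

\section{The case of $r=3$ charges with unknown signs}\label{s:three}

We prove Theorem~\ref{t:lower} by making each new point reveal a disagreement that
earlier points cannot compensate.

Put $\eps_{k+1}=(2k+1)3^{k+2}\eps_k$, with $\eps_0>0$ so small that $\eps_{3q+1}\le1/2$.
Start with $f_i(0)=0$ and $f_i(1)=1$. When the three functions have been fixed at $k$
interior points, the following will hold:
\begin{enumerate}
\item all fixed values lie in $[0,1]$, and the values at any one point differ by at most
$\eps_k$;
\item no partition with cuts only at fixed points is a strong solution.
\end{enumerate}
This is clear for $k=0$. We show that a new point $x$ can be added with any prescribed
value $f_j(x)=y\in[0,1]$ for one participant $j$.

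For the other two participants $l,l'$ put $f_l(x)=f_{l'}(x)=y+s$. Consider a partition in
which the intervals adjacent to $x$ have different owners. The number $s$ enters the values
of the three shares with the distinct coefficients $1,-1,0$. Hence
$\psi_l(F_l)-\psi_l(F_{l'})$ is an affine function of $s$ with slope of modulus at least $1$.
It differs from $\psi_{l'}(F_l)-\psi_{l'}(F_{l'})$ by at most $2k\eps_k$. In a strong
solution the first difference is non-negative and the second is non-positive, which confines
$s$ to an interval of length $2k\eps_k$. There are at most $3^{k+2}$ partitions, so these
intervals have total length less than $\eps_{k+1}$. Choose $s$ outside them, in
$[0,\eps_{k+1}]$ if $y\le1/2$ and in $[-\eps_{k+1},0]$ otherwise. Both properties are preserved.

When the algorithm names a new point, add it with $j=1$ and $y=1/2$. When it asks $j$ to cut a
non-empty interval, add any new interior point of that interval with the required value of $f_j$,
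and return it. A repeated query gets the same answer. After $q$ queries, $k\le3q$.

An output with cuts only at fixed points fails by property 2. Otherwise some other point $x$
separates different owners. Give all three functions the value $1/2$ at the remaining new
points of the output, and a common value $y$ at $x$. As above, a strong solution confines $y$ to
an interval of length $2k\eps_k<1$, and we take $y\in[0,1]$ outside it. Linear interpolation
gives the required charges. \qed

\section{Construction of a strong solution from the Hahn decompositions}\label{s:hahn}

We prove Theorem~\ref{t:hahn}. We count queries and convert them into elementary operations
by Lemma~\ref{l:sim} at the end.

On $M\setminus\bigcup_iA_i$ all charges are non-positive, and Theorem~\ref{t:aziz}(b) applies.
Put $\mu_i(S)=\psi_i(S\cap A_i)$. It remains to find a strong solution for $\{\mu_i\}$ on
$\bigcup_iA_i$ with $F_i\subset A_i$, because then
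\[
\psi_i(F_i)=\mu_i(F_i)\ge\mu_i(F_j)\ge\psi_i(F_j).
\]

\begin{definition}
For a non-empty set $I$ of participants and a set $Z\subset\bigcup_{i\in I}A_i$, the
\emph{problem} $(I,Z)$ is to find a strong solution on $Z$ for $\{\mu_i\}_{i\in I}$ with
$F_i\subset A_i$. We write $P_I=\bigcap_{i\in I}A_i$.
\end{definition}

A problem with one participant is trivial.

\begin{lemma}\label{l:reduce}
In $O(r^6\log^2r)$ queries, a problem $(I,Z)$ with $|I|\ge2$ reduces to problems for disjoint
proper subsets of $I$.
\end{lemma}

\begin{proof}
Put $n=|I|$ and $N=10r$. Divide $Z\cap P_I$ by Theorem~\ref{t:aziz}(a), and assume from now on
that $Z\cap P_I=\emptyset$. If $\mu_i(Z)=0$ for some $i$, give him
$Z\setminus\bigcup_{k\in I\setminus\{i\}}A_k$. This set lies in $A_i$ and is null for everybody
in $I$, and the rest of $Z$ is a problem for $I\setminus\{i\}$. Otherwise normalize the measures
so that $\mu_i(Z)=1$ for all $i\in I$.

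\smallskip\noindent\emph{Step 1: groups.} For $i,j,k\in I$ put
\[
z_{ik}=\mu_i(Z\cap A_k),\qquad d_{ij}=\sum_{k\in I}|z_{ik}-z_{jk}| .
\]
The sets $Z\setminus A_k$ cover $Z$. So for any $i$ there is $k$ with $z_{ik}\le1-1/n$, and
$d_{ik}\ge1/n$ because $z_{kk}=1$.

For $t=1,\dots,n$ consider the graph on $I$ that joins $i$ and $j$ when $d_{ij}\le N^{-12t}$.
Its number of components is non-decreasing in $t$ and lies between $2$ and $n$. Hence for some
$t<n$ the components for $t$ and $t+1$ coincide. Call them \emph{groups}, and put
\[
\delta=N^{-12t},\qquad\rho=\delta N^{-4},\qquad\eta=\delta N^{-10}.
\]
Members of different groups have $d_{ij}>\delta$. If $i,k$ belong to one group $C$, then
$\mu_i(Z\setminus A_k)\le d_{ik}\le n\delta N^{-12}$. Consequently,
\begin{equation}\label{e:pure}
\mu_i(Z\setminus P_C)\le\eta\qquad(i\in C).
\end{equation}

\smallskip\noindent\emph{Step 2: advantages between groups.} Apply Lemma~\ref{l:round}(b), with
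accuracy $\eta$, to the single atom $Z$ and the $2n^2$ measures $\mu_i(\cdot\cap A_k)$ and
$\mu_i(\cdot\setminus A_k)$. Cut off a set $U_C$ of share $\rho$ for each group $C$, and divide the
rest into sets $Z_k$, $k\in I$, of equal shares $w\ge1/(2n)$.

The functions
\[
g_{jk}=\sum_{l\in I}\sgn(z_{jk}-z_{lk})\,(\mathbf 1_{A_k}-z_{lk})
\]
satisfy $|g_{jk}|\le n$ and
\begin{equation}\label{e:score}
\int_Z(g_{ik}-g_{jk})\,d\mu_i
=\sum_{l\in I}\Bigl(|z_{ik}-z_{lk}|-\sgn(z_{jk}-z_{lk})(z_{ik}-z_{lk})\Bigr)\ge|z_{ik}-z_{jk}| .
\end{equation}
Indeed, all terms are non-negative, and the term $l=j$ equals the right-hand side.

On the two atoms $Z_k\cap A_k$ and $Z_k\setminus A_k$ prescribe to participant $j$ the share
\[
\frac1n+\frac1{2n^2}\Bigl(g_{jk}-\frac1n\sum_{l\in I}g_{lk}\Bigr)\ge0 .
\]
The integral of $g_{ik}-g_{jk}$ over $Z_k$ with respect to $\mu_i$ differs from $w$ times the
integral in \eqref{e:score} by at most $4n\eta$. So in this fractional division $i$ values his part
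above that of $j$ by at least $d_{ij}/(4n^3)-2\eta$. Turn it into a true partition by
Lemma~\ref{l:round}(b), with accuracy $\eta$ for the measures $\mu_i$.

Each member of a group $C$ keeps the intersection of his part with $P_C$ and returns the rest. By
\eqref{e:pure} he loses at most $\eta$. His advantage over $j$ is now at least $d_{ij}/(4n^3)-5\eta$.

\smallskip\noindent\emph{Step 3: the returned set.} Let $R$ be the union of the returned sets.
Divide it into $n$ parts of share $1/n$, with accuracy $\eta$ for the measures $\mu_i$. Again each
member of a group $C$ keeps what lies in $P_C$, and the rest forms a new set $R'$. Every advantage
decreases by at most $3\eta$, and
\[
\mu_i(R')\le(1-1/n)\mu_i(R)+2\eta .
\]
Do this $T=\lceil n\ln(1/\eta)\rceil$ times. The last returned set has measure at most $3n\eta$ for
everybody. Since $\eta\ge N^{-12n}$, we have $T\le12n^2\ln N+1$ and $5+3T\le N^3$.

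Let $X_i$ be everything that $i$ has kept, and let $W=Z\setminus\bigcup_iX_i$. We have proved that
\begin{equation}\label{e:approx}
\mu_i(X_i)-\mu_i(X_j)\ge\frac{d_{ij}}{4n^3}-N^3\eta,\qquad
\mu_i(W)\le n(\rho+2\eta)+3n\eta\le2n\rho .
\end{equation}
For members of different groups it follows that
\begin{equation}\label{e:dom}
\mu_i(X_i)-\mu_i(X_j)\ge250\,\delta N^{-3}-\delta N^{-7}\ge\mu_i(W).
\end{equation}

\smallskip\noindent\emph{Step 4: exactness within groups.} For $i\in C$ we have
$\mu_i(U_C\cap P_C)\ge\rho-3\eta\ge\rho/2$. By \eqref{e:approx}, the envy within $C$ is at most
$N^3\eta\le\alpha\rho/2$, where $\alpha=1/(8n^2)$. In each group with at least two members, remove
this envy by Theorem~\ref{t:aziz}(c), applied to $\{X_i\}_{i\in C}$ and $U=U_C\cap P_C$. All these sets
lie in $P_C$, so after the permutation each member $i$ still holds a subset of $A_i$. Partition the
unused part of $W$ into sets $W_C\subset\bigcup_{i\in C}A_i$.

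Now add arbitrary solutions of the problems $(C,W_C)$. There is no envy within a group. Participant
$i$ ends with value at least $\mu_i(X_i)$, since he does not envy the holder of $X_i$. The share of a
member of another group is contained in $X_j\cup W$ for some $j$ of that group, so \eqref{e:dom}
excludes envy between groups.

Finally, $\log(1/\eta)=O(n\log r)$ and $T=O(n^2\log r)$. Step 2 costs $O(n^6\log r)$ queries,
Step 3 costs $O(Tn^4\log r)=O(n^6\log^2r)$, and the applications of Theorem~\ref{t:aziz} cost
$O(n^6\log r)$.
\end{proof}

The sets of participants that occur in the recursion are distinct, and any two of them are nested or
disjoint. So there are fewer than $2r$ problems, and the total number of queries is $O(r^7\log^2r)$.
Lemma~\ref{l:sim} adds a factor $O(\log r)$. Theorem~\ref{t:hahn} is proved. \qed

\section{Construction of a strong solution for continuous criteria}\label{s:nohahn}

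We turn to Theorem~\ref{t:nohahn}; the notation of the previous section is no longer in force. We
shall cut the segment into atoms and extract from them a distance $d_{ij}$ between participants. Whole
atoms will be distributed so that $i$ prefers his share to that of $j$ by a large multiple of $d_{ij}$,
up to an error $e_i-e_j$. Random cuts will then make this error proportional to $d_{ij}$ as well. The
distances may be arbitrarily small or zero without affecting the cost.

If $\psi_i(J_i)=0$, then $\psi_i\equiv0$, and we replace this criterion by a copy of a non-zero one.
If all criteria vanish, there is nothing to prove. Fix the constants
\[
m=1000r,\quad N=10^4r^2,\quad Q=32r^2N,\quad\beta=2r^2QN,\quad L=5r^3\beta,\quad K=80r^4L,
\]
and $\eps=8r^2/K$. Note that $K=256\cdot10^{10}\,r^{15}$. Every new point is evaluated by all
participants, so it costs at most $r+1$ queries.

Each participant $i$ has $K$ disjoint intervals of one and the same value $\lambda_i\ne0$ to him,
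called his \emph{cells}. Initially they are obtained by cutting $J_i$ into $K$ equal parts. The algorithm
consists of \emph{attempts}. An attempt ends with a strong solution, with a failure, or with the doubling
of some $|\lambda_i|$. Only the cells are carried over to the next attempt.

An attempt starts with sampling. In each of his cells, participant $i$ makes $m$ cuts, in independent
ratios uniformly distributed on $[0,1]$. These points and the endpoints of all cells divide the segment
into \emph{atoms}. Then, as long as $|\psi_i(a)|\ge4|\lambda_i|$ for some participant $i$ and atom $a$,
this participant cuts $a$ in ratio $1/2$, and the halves replace it. We interrupt the process as soon as
somebody has made $2K$ such cuts.

\begin{lemma}\label{l:double}
If participant $i$ has made $2K$ halving cuts, then $K$ more cuts give him new cells with $|\lambda_i|$
doubled. This happens at most $r\log_2(\kappa K)$ times in the whole algorithm.
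\end{lemma}

\begin{proof}
Keep a family of disjoint intervals, each a union of atoms with $|\psi_i|\ge2|\lambda_i|$. When $i$ halves
an atom, delete the member of the family containing it, if there is one, and insert the two halves. The
family grows each time, so it reaches at least $2K$ members. Take $K$ of them with the same sign, and cut
from each a part of absolute value $2|\lambda_i|$.

The number $|\lambda_i|$ is initially at least $\omega_i/(\kappa K)$. It never exceeds $\omega_i$, because
$\lambda_i$ is the value of an interval.
\end{proof}

In this case the attempt ends. Otherwise the process stops with
\begin{equation}\label{e:atoms}
|\psi_i(a)|<4|\lambda_i|\ \text{ for all }i,a,\qquad\#\{\text{atoms}\}\le rK(m+4)+1\le NK/5 .
\end{equation}

For a cell $c$, let $z_c(u)\in\mathbb R^r$ be the vector of values of the left part of $c$ when its owner
cuts it in ratio $u$. Fix a maximal basis of the $m$ sampled vectors $z_c(u)$.

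\begin{definition}
A ratio $u$ is \emph{good} for $c$ if $z_c(u)$ is a combination of this basis with coefficients in $[-1,1]$.
The cell is \emph{reliable} if the good ratios have Lebesgue measure at least $0.9$.
\end{definition}

The next proof is the usual sample compression argument; see \cite{FW}.

\begin{lemma}\label{l:reliable}
In each attempt, whatever happened before it, all cells are reliable with probability at least $3/4$.
\end{lemma}

\begin{proof}
Fix a cell and at most $r$ of its $m$ samples. Suppose that the combinations of their vectors with
coefficients in $[-1,1]$ contain $z_c(u)$ only for a set of $u$ of measure less than $0.9$. Then the other
samples all fall in that set with conditional probability at most $0.9^{m-r}$. There are at most $(em/r)^r$
choices of the fixed samples. So a cell is unreliable with probability at most
$(1000e)^r\,0.9^{999r}\le e^{-91r}$, and $rKe^{-91r}<1/4$.
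\end{proof}

We now separate the atoms into three classes.
\begin{itemize}
\item \emph{The reserve.} Take a maximal basis of the vectors $(\psi_1(a),\dots,\psi_r(a))$ of the atoms, and
set aside the corresponding atoms as a \emph{layer}. Repeat with the remaining atoms until there are $r^2L$
layers. The reserve has at most $r^3L$ atoms.
\item \emph{The purses.} For each pair $i<j$ choose $2Q$ cells of participant $i$. Let $i$ hold $Q$ of them and
$j$ the other $Q$. All chosen cells must be disjoint, avoid the reserve, and consist of at most $N$ atoms each.
Together they contain at most $r^2QN\le r^3L$ atoms.
\item \emph{The bank} consists of all other atoms.
\end{itemize}
The purse cells can be chosen one after another. Indeed, by \eqref{e:atoms} at most $K/5$ cells of a participant
have more than $N$ atoms, and at most $2r^3L\le K/2$ of his cells meet the reserve or the purses.

In particular, at least $K/2$ cells of each participant consist of bank atoms. Hence
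$S_i=\sum_{a\in\text{bank}}|\psi_i(a)|$ lies between $K|\lambda_i|/2$ and $NK|\lambda_i|$. We pass to the
equivalent criteria $v_i=\psi_i/S_i$, for which
\begin{equation}\label{e:norm}
\sum_{a\in\text{bank}}|v_i(a)|=1,\qquad|v_i(a)|\le\frac8K,\qquad|v_i(c)|\ge\frac1{NK}
\end{equation}
for every atom $a$ and every cell $c$ of participant $i$. For a family $X=\{X_j\}_{j=1}^r$ write
\[
\Delta_{ij}(X)=v_i(X_j)-v_j(X_j).
\]
This quantity is additive in $X$.

\begin{lemma}\label{l:reserve}
Without further queries one can find a partition $G$ of the reserve, numbers $b_i$ with $|b_i|\le1/(20r)$, and a
pseudometric $d$ on the participants such that, for all $i,j$,
\begin{align}
\Delta_{ij}(G)&\le b_i-b_j-(L/r)\,d_{ij},\label{e:G}\\
|v_i(a)-v_j(a)|&\le r\,d_{ij}\quad\text{for every atom $a$ outside the reserve.}\label{e:noise}
\end{align}
\end{lemma}

\begin{proof}
For each $j$ we hold $L$ rounds in which $j$ receives nothing. In such a round, take a matching of maximal weight
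between the other participants and the reserve atoms not yet given out, with weights $y_i(a)=v_i(a)-v_j(a)$. Give
each matched participant his atom. Let $u_i,\pi_a$ be as in \eqref{e:dual}, and put $u_j=0$, so that \eqref{e:dual}
holds for $j$ too. By \eqref{e:norm}, $0\le u_i\le16/K$.

If $k$ receives $a$, then for every $i$
\[
v_i(a)-v_k(a)=y_i(a)-y_k(a)\le u_i-u_k .
\]
If $k$ receives nothing, then $u_k=0$, and the contribution of the round to $\Delta_{ik}$ is $0\le u_i-u_k$.

After all $rL$ rounds, call the remaining reserve atoms \emph{unsold}. Let $D_{ij}$ be the maximum of
$v_i(a)-v_j(a)$ over the unsold atoms and the empty set. Then $0\le D_{ij}\le16/K$, $D_{ii}=0$ and
$D_{ik}\le D_{ij}+D_{jk}$. An unsold atom has $\pi_a=0$ in every round. So in each of the $L$ rounds held for $j$ we
have $u_i\ge D_{ij}$, and the zero contribution of this round to $\Delta_{ij}$ is at most $u_i-u_j-D_{ij}$.

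Give each unsold atom $a$ to a participant with the largest $v_i(a)$, which increases no $\Delta_{ij}$. If $U_i$ is
the sum of the numbers $u_i$ over all rounds, we obtain
\[
\Delta_{ij}(G)\le U_i-U_j-LD_{ij}.
\]
Put $d_{ij}=D_{ij}+D_{ji}$ and $h_i=\frac1r\sum_kD_{ik}$. Then
\[
D_{ij}-h_i+h_j=\frac1r\sum_k(D_{ij}+D_{jk}-D_{ik})\ge\frac{d_{ij}}r ,
\]
since the terms are non-negative and the term $k=i$ equals $d_{ij}$. This proves \eqref{e:G} with $b_i=U_i-Lh_i$, and
$|b_i|\le16rL/K\le1/(20r)$.

At most $r(r-1)L$ atoms were given out in the rounds, so some layer is entirely unsold. On its atoms
$|v_i-v_j|\le d_{ij}$. The vector of an atom outside the reserve is a combination of the at most $r$ vectors of this
layer with coefficients in $[-1,1]$. This gives \eqref{e:noise}.
\end{proof}

\begin{lemma}\label{l:bank}
Without further queries one can find a partition $X$ of $[0,1)$, in which the purse cells belong to their holders,
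and numbers $c_i$ such that the errors $e_i=v_i(X_i)-c_i$ satisfy $|e_i|\le\eps$ and
\[
\Delta_{ij}(X)\le c_i-c_j-(L/r-\beta)\,d_{ij}\quad\text{for all }i,j .
\]
\end{lemma}

\begin{proof}
Let $H_i$ be the union of $G_i$ and the purse cells held by $i$. It has at most $2r^3L$ atoms, so
$|v_i(H_i)|\le1/(5r)$. Therefore
\[
p_i=b_i-v_i(H_i)+\frac1{4r}\in\Bigl[0,\frac1{2r}\Bigr].
\]
Define a fractional division of the bank by
\[
x_j(a)=w(a)+p_j\sgn v_j(a),\qquad w(a)=\frac1r\Bigl(1-\sum_kp_k\sgn v_k(a)\Bigr)\ge\frac1{2r},
\]
and put $w_i=\sum_{a\in\text{bank}}w(a)v_i(a)$. By \eqref{e:norm}, participant $i$ values part $j$ at no more than
$w_i+p_j$, and his own part at exactly $w_i+p_i$. So this division contributes at most $w_i-w_j$ to $\Delta_{ij}$.
Together with $H_i$, it gives participant $i$ the value $c_i=b_i+w_i+1/(4r)$.

By Lemma~\ref{l:round}(a) we may assume that at most $r^2$ atoms are shared. Assign these arbitrarily, and let $X_i$ be
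the union of $H_i$ and the bank atoms of $i$. Then $|e_i|\le8r^2/K=\eps$. By \eqref{e:noise}, the rounding changes
$\Delta_{ij}$ by at most $r^3d_{ij}\le\beta d_{ij}/2$. The purse cells held by $j$ have at most $rQN$ atoms, so they
contribute at most $\beta d_{ij}/2$. It remains to add \eqref{e:G}.
\end{proof}

From now on the $c_i$ are fixed, and $e_i$ denotes the current value of the share of $i$ to himself, minus $c_i$. The
next lemma describes a \emph{transfer} of an amount $\tau$, of either sign, from $i$ to $j$. For $i>j$ this means a
transfer of $-\tau$ from $j$ to $i$.

\begin{lemma}\label{l:transfer}
Let $i<j$ and $|\tau|\le2\eps$. Using the purse of this pair once, with at most $2mQ$ cuts, one either reports a failure
or exchanges parts of the shares of $i$ and $j$ so that:
\begin{enumerate}
\item $e_i$ decreases by $\tau$, and $e_j$ increases by an amount within $\beta d_{ij}$ of $\tau$;
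\item for every $k$ and for $l\in\{i,j\}$, the quantity $\Delta_{kl}$ changes by at most $\beta d_{kl}$.
\end{enumerate}
If the cells are reliable, the probability of failure is at most $Q\cdot0.4^m$.
\end{lemma}

\begin{proof}
The cells of the purse have a common value $\ell$ under $v_i$. Put $t=\tau/(Q\ell)$. By \eqref{e:norm},
$|t|\le2\eps NK/Q=1/2$. Arrange the cells in $Q$ pairs $(c,c')$, with $c$ held by $i$ and $c'$ by $j$.

For each pair draw $u$ uniformly from the interval $\{u:\ u,u+t\in[0,1]\}$, whose length is at least $1/2$. Let $i$ cut
$c$ in ratio $u+t$ and $c'$ in ratio $u$. If both ratios are good, which the evaluations reveal, exchange the two left
parts. Otherwise ignore these cuts and draw again, reporting a failure after $m$ unsuccessful draws. For reliable cells
a draw is unsuccessful with probability at most $0.2/0.5=0.4$.

Under $v_i$, the net value passed from $i$ to $j$ is $Qt\ell=\tau$. A sampled left part of a purse cell consists of at most
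$N$ atoms outside the reserve. By \eqref{e:noise}, its values under any $v_k,v_l$ differ by at most $rNd_{kl}$. For a left
part cut in a good ratio they therefore differ by at most $r^2Nd_{kl}$. Since $2Q$ such parts change hands and
$2Qr^2N=\beta$, both assertions follow.
\end{proof}

\begin{lemma}\label{l:balance}
With at most one transfer for each pair, and unless a transfer fails, one can achieve $|e_i-e_j|\le4r^2\beta d_{ij}$ for
all $i,j$.
\end{lemma}

\begin{proof}
Any set $C$ of at least two participants has a partition into non-empty sets $C',C''$ such that $d_{ij}\ge(\diam C)/r$ for
$i\in C'$ and $j\in C''$. To find it, order $C$ by the distance from an endpoint of a diameter and split at the largest gap.
Starting from all participants, split in this way down to singletons. Call a set \emph{small} if its diameter is at most
$\delta=\eps/(r\beta)$.

Process the sets from the top down, and do nothing at those that are not small. At a small set $C$, let $e',e''$ be the current
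mean errors in $C',C''$. Every member of $C'$ transfers $(e'-e'')/|C|$ to every member of $C''$. If the transfers were exact, they
would shift all errors in $C'$ by one amount and all errors in $C''$ by another, and would make both means equal to the mean in $C$.

These transfers are permitted by Lemma~\ref{l:transfer}. Before $C$ is processed, all its members have had the same intended
shifts. Each has taken part in fewer than $r$ transfers, every one inexact by at most $\beta\delta$. So their errors differ by at
most $2\eps+2r\beta\delta=4\eps$, and $|e'-e''|/|C|\le2\eps$.

After the transfers at $C$, the mean in $C'$ differs from the previous mean in $C$ by at most $|C''|\beta\diam C$, and
symmetrically for $C''$. Sum these bounds along the chain from $C$ down to a singleton. The sets split off along the chain are
disjoint. Hence the final error of each member of a small set $C$ is within $r\beta\diam C$ of the mean that $C$ had when it was
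reached. Applying this to the maximal small sets, whose means were at most $\eps$ in modulus, we see that all final errors satisfy
$|e_i|\le2\eps$.

Now let $C$ be the set at which $i$ and $j$ are separated. If it is small, then $|e_i-e_j|\le2r\beta\diam C$. If not, then
$|e_i-e_j|\le4\eps\le4r\beta\diam C$. In both cases $\diam C\le rd_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nohahn}]
If a transfer fails, the attempt ends. Otherwise let $F$ be the resulting partition of $[0,1)$. Each participant took part in fewer
than $r$ transfers, so Lemmas~\ref{l:bank}--\ref{l:balance} give
\begin{align*}
v_i(F_i)-v_i(F_j)&=(c_i+e_i)-(c_j+e_j)-\Delta_{ij}(F)\\
&\ge\bigl(L/r-\beta-r\beta-4r^2\beta\bigr)d_{ij}=(r^2-r-1)\beta d_{ij}\ge0 .
\end{align*}
Thus $F$ is a strong solution. This conclusion does not use the reliability of the cells.

Whatever the past, an attempt ends in failure with probability at most $1/4+r^2Q\cdot0.4^m\le1/2$. By Lemma~\ref{l:double}, at most
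$r\log_2(\kappa K)+1$ attempts end otherwise. So the expected number of attempts is $O(r\log(r\kappa))$. An attempt creates
$O(rKm+r^2Qm)=O(r^{17})$ points and hence makes $O(r^{18})$ queries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:finite}]
If all $f_i(1)$ vanish, give the whole segment to one participant. Otherwise an interval of non-zero value is known for somebody. Replace
by a copy of his criterion every criterion for which no such interval is known. Run the algorithm of Theorem~\ref{t:nohahn}, for which
$\kappa$ is now finite. Then let the replaced participants evaluate the intervals of the output. If all these values are zero, the output
is a strong solution. If not, an interval of non-zero value has become known for one more participant, and we start again. There are at
most $r$ runs.
\end{proof}

\section{Conclusion}

Given the Hahn decompositions, the fair division problem for charges has an exact deterministic solution of polynomial length that respects
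the signs. On a segment, one interval of nearly maximal absolute value per participant suffices for a strong solution with polynomial expected
cost, and bounded variation is not needed. The second algorithm does not know the signs and is not claimed to respect them.

The bounds count requests to the participants, and we make no claim about the time of the computations between requests. We have not tried to
optimize the exponents, which are far above the quadratic lower bound for measures in \cite{FH}. The proof of Theorem~\ref{t:lower} uses the
freedom to return any admissible cut point. We do not know whether a bounded deterministic algorithm for continuous criteria exists when the
participants can also locate the extrema of $f_i$ on every subinterval.

\begin{thebibliography}{99}

\bibitem{AG} N. Alon, A. Graur, Efficient splitting of necklaces, \emph{Proc. ICALP}, 2021.

\bibitem{Az} H. Aziz, A deterministic polynomial-query protocol for envy-free cake cutting,
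preprint, arXiv:2611.30002, 2026.

\bibitem{AM} H. Aziz, S. Mackenzie, A discrete and bounded envy-free cake cutting protocol for any
number of agents, \emph{Proc. FOCS}, 2016, 416--427.

\bibitem{BP} M. Blank, M. Polyakov, Elementary solution to the fair division problem,
arXiv preprint, June 2024.

\bibitem{BT} S. J. Brams, A. D. Taylor, An envy-free cake division protocol,
\emph{Amer. Math. Monthly} 102 (1995), 9--18.

\bibitem{DFHY} S. Dehghani, A. Farhadi, M. Hajiaghayi, H. Yami, Envy-free chore division for an
arbitrary number of agents, \emph{Proc. SODA}, 2018, 2564--2583.

\bibitem{DS} L. E. Dubins, E. H. Spanier, How to cut a cake fairly,
\emph{Amer. Math. Monthly} 68 (1961), 1--17.

\bibitem{FH} A. Farhadi, M. Hajiaghayi, The query complexity of envy-free division: cake, chores,
and mixed resources, preprint, arXiv:2611.11424, 2026.

\bibitem{FW} S. Floyd, M. Warmuth, Sample compression, learnability, and the Vapnik--Chervonenkis
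dimension, \emph{Machine Learning} 21 (1995), 269--304.

\bibitem{HS} D. Halpern, N. Shah, Fair division with subsidy, \emph{Proc. SAGT}, 2019.

\bibitem{MS} S. Mackenzie, M. Suzuki, Exact envy-free cake cutting with polynomial expected queries,
preprint, arXiv:2610.28535, 2026.

\bibitem{OM} Y. Okano, Y. Manabe, A three-player envy-free discrete division protocol for mixed manna,
\emph{Lecture Notes in Computer Science} 12494 (2020), 42--53.

\bibitem{SH} E. Segal-Halevi, Fairly dividing a cake after some parts were burnt in the oven,
arXiv:1704.00726, Appendix B.3.

\bibitem{SS} L. S. Shapley, M. Shubik, The assignment game I: the core,
\emph{Internat. J. Game Theory} 1 (1971), 111--130.

\bibitem{YB} Q. Ye, Y. Bai, Cutting down the tower: single-exponential envy-free cake cutting,
preprint, arXiv:2609.05191, 2026.

\end{thebibliography}

\end{document}
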